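\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd,framed,url}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{prop}{Proposition}{\bfseries}{\itshape}
\spnewtheorem{defin}{Definition}{\bfseries}{}
\spnewtheorem{ex}{Example}{\bfseries}{}

\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Ort}{\mathsf{O}}

\title{Uniform Interpolation in Ortholattices and Interpolant Existence under Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform Interpolation in Ortholattices}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Guilloud, Gambhir and Kun\v{c}ak showed how to extract an interpolant from a proof in \emph{orthologic}, obtaining quadratic bounds on time and size. We strengthen their theorem: every formula in negation normal form has a \emph{uniform Lyndon} interpolant that is no larger than the formula itself and is computable in quadratic time. Under the Strong Exponential Time Hypothesis, this exponent is optimal even for ordinary interpolants. We then allow finitely many non-logical axioms, in which case interpolants may fail to exist. We show that existence is P-complete for implicational interpolants, for deductive (including refutation-based) interpolants, and for the uniform versions of both. If an interpolant exists, we compute in polynomial time one of size $O(n^4)$, with subformulas shared. It follows that one can decide in polynomial time whether a finitely generated subalgebra of a finitely presented ortholattice or lattice is finitely presented.
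\end{abstract}

\section{Introduction}

Model checkers use interpolants to summarize what one part of a system tells us about another \cite{mcmillan}. An interpolant for $A\le B$ is a formula $I$ over the shared variables with $A\le I\le B$. It is a \emph{Lyndon} interpolant if it also respects the polarities of these variables. It is \emph{uniform} if it depends only on $A$ and on the vocabulary to be kept, so that one summary serves for every $B$.

Orthologic, the logic of ortholattices, gives up distributivity in exchange for tractability. Its inequalities are decidable in quadratic time, and in cubic time in the presence of non-logical axioms \cite{axioms}. Interpolants exist by a theorem of Miyazaki \cite{miyazaki}. Guilloud, Gambhir and Kun\v{c}ak \cite{source} made this effective. They compute an interpolant in time linear in a cut-free proof of $A\le B$, and such a proof has at most quadratic size. They also found two obstacles to going further. Quantifiers cannot be eliminated, so the classical route to uniform interpolants is closed. Moreover, refutation-based interpolants, for which $A$ and $B$ act as axioms, need not exist.

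This paper deals with both obstacles. Uniform interpolants exist despite the first, and they have linear size. As for the second, we can tell in polynomial time which instances have an interpolant, and construct one for all of those. This remains true for uniform interpolants under axioms, although these must account for infinitely many consequences at once.

\medskip\noindent
{\bf Contributions.}\
All formulas below are quantifier-free and in negation normal form.
\begin{enumerate}
\item Without axioms, every formula $A$ has a uniform Lyndon interpolant of size at most $|A|$, computable in time $O(|A|^2)$. Every valid $A\le B$ has a Lyndon interpolant of size at most $\min(|A|,|B|)$, computable in linear time if a cut-free proof is given (Theorem~\ref{thm:uniform}). This contains the interpolation theorem of \cite{source}.

\item Under the Strong Exponential Time Hypothesis (SETH), no algorithm computes interpolants from $A$ and $B$ alone in time $O(n^{2-\varepsilon})$ (Theorem~\ref{thm:seth}).

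\item With axioms, uniform interpolants need not exist (Proposition~\ref{prop:failure}). For finite sets of axioms, we show that existence is P-complete for implicational and deductive interpolants, whether ordinary or uniform. If there is an interpolant, we compute in polynomial time one of size $O(n^4)$, with shared subformulas (Theorem~\ref{thm:main}). This covers the refutation-based interpolants of \cite{source}.

\item Finite presentability of finitely generated subalgebras of finitely presented ortholattices and lattices is decidable in polynomial time (Corollary~\ref{cor:fp}).
\end{enumerate}
The main tool for the last two results is a bound on how far a cyclic formula ever needs to be unfolded (Theorem~\ref{thm:stable}).

\medskip\noindent
{\bf Preliminaries.}\
An \emph{ortholattice} is a bounded lattice with an order-reversing involution $\neg$ such that $x\land\neg x=0$. We allow $0=1$. A \emph{literal} is a variable $x$ or its negation $\bar x$. Formulas are built from literals by conjunctions and disjunctions of any finite arity. The empty conjunction is $1$ and the empty disjunction is $0$. The \emph{dual} $\bar\phi$ of $\phi$ exchanges $x$ with $\bar x$ and $\land$ with $\lor$, so it denotes $\neg\phi$. We store formulas as directed acyclic graphs, and the size $|\phi|$ counts nodes and edges. Formulas with unrestricted negation are brought into this form in linear time.

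We write $\Lit(\phi)$ for the set of literals occurring in $\phi$. A \emph{vocabulary} $V$ is any set of literals, and $\phi$ is a \emph{$V$-formula} if $\Lit(\phi)\subseteq V$. Since $V$ may contain $x$ without $\bar x$, vocabularies express the Lyndon condition. They may be infinite: our algorithms only need to know which literals of the input belong to $V$.

\section{Orthologic with Axioms: A Complete Proof System}

We use a one-sided variant of the calculi of \cite{schulte,axioms}.

\begin{defin}[Sequents and Entailment]
A \emph{sequent} is an unordered pair $\phi,\psi$ of formulas, possibly equal. It holds under an assignment into an ortholattice if $\neg\phi\le\psi$. It is a \emph{$V$-sequent} if both formulas are $V$-formulas. For a set $E$ of sequents, called \emph{axioms}, $E\vDash\sigma$ means that $\sigma$ holds under every assignment satisfying $E$. We write $\phi\le_E\psi$ for $E\vDash\bar\phi,\psi$, and omit $E$ when it is empty.
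\end{defin}

Axioms are not closed under substitution. We identify the inequality $\phi\le\psi$ with the sequent $\bar\phi,\psi$. The sequent $\phi,\phi$ says that $\phi=1$, and $0,0$ is a contradiction. A true sequent stays true when either formula is replaced by a larger one.

\begin{figure}[ht]
\begin{framed}
\[
\frac{}{x,\bar x}\ \text{Hyp}
\qquad
\frac{\phi_i,\psi\quad\text{for all }i}{\bigwedge_i\phi_i,\ \psi}\ \text{And}
\qquad
\frac{\phi_j,\psi}{\bigvee_i\phi_i,\ \psi}\ \text{Or}
\]
\[
\frac{\phi,\phi}{\phi,\psi}\ \text{Contr}
\qquad\qquad
\frac{\phi,\bar p\qquad \bar q,\psi}{\phi,\psi}\ \text{Ax, for }(p,q)\in E
\]
\end{framed}
\caption{Derivations from a set $E$ of axioms. The sequent $1,\psi$ is the conclusion of And with no premises.}
\label{fig:rules}
\end{figure}

The next lemma is essentially due to Guilloud and Kun\v{c}ak \cite{axioms}. We give a proof for our variant, using orthogonality frames \cite{goldblatt} in the manner of Okada \cite{okada}.

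\begin{lemma}[Soundness and Completeness]\label{lem:complete}
A sequent $\sigma$ is derivable from $E$ by the rules of Figure~\ref{fig:rules} if and only if $E\vDash\sigma$. Given a finite $E$ and further formulas, of total size $n$, all derivable sequents between their subformulas and the duals of these can be found in time $O(n^2(1+|E|))$, where $|E|$ is the number of axioms.
\end{lemma}
\begin{proof}
Each rule preserves truth under any assignment satisfying $E$. For completeness, given a set $X$ of formulas, put
\[
X^*=\{\psi\mid \phi,\psi\text{ is derivable for all }\phi\in X\}.
\]
The \emph{closed} sets, those of the form $X^*$, form a complete lattice under inclusion, and $*$ is an order-reversing involution on it. If $\phi\in X\cap X^*$, then $\phi,\phi$ is derivable, so $\phi$ belongs to every closed set by Contr. Hence the closed sets form an ortholattice. Assign $\sem x=\{x\}^*$.

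We show $\bar\phi\in\sem\phi$ by induction on $\phi$. For literals, $\bar x\in\{x\}^*$ by Hyp, and $x\in\{x\}^{**}$. If $\phi=\bigwedge_i\phi_i$, then $\bar\phi$ belongs to each $\sem{\phi_i}$ by Or, hence to their intersection. If $\phi=\bigvee_i\phi_i$, then the closed set $\sem\phi$ contains every $\bar\phi_i$, hence $\bar\phi$ by And. It follows that $\sem\phi=\sem{\bar\phi}^*\subseteq\{\phi\}^*$.

For $(p,q)\in E$, rule Ax now gives
\[
\sem{\bar p}\subseteq\{\bar p\}^*\subseteq\{\bar q\}^{**}\subseteq\sem{\bar q}^*=\sem q,
\]
so the assignment satisfies $E$. If $E\vDash\phi,\psi$, then $\phi\in\sem{\bar\phi}\subseteq\sem\psi\subseteq\{\psi\}^*$, and $\phi,\psi$ is derivable.

A derivation contains only subformulas of its conclusion and of duals of the formulas in $E$. The relevant rule instances thus form a set of Horn clauses of size $O(n^2(1+|E|))$, whose least model is computable in linear time \cite{dowling}.
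\qed
\end{proof}

\begin{remark}\label{rem:translate}
Cut-free proofs in the propositional calculus of \cite{source} translate into derivations in linear time, with subproofs shared. Read $\phi^R$ as $\phi$ and $\phi^L$ as $\bar\phi$, and repeat the formula of a one-formula sequent. The negation rules disappear and weakening becomes Contr. A lattice rule with no side formula becomes Contr on each premise followed by And or Or. Hypotheses on compound formulas are expanded using And and Or, once per subformula.
\end{remark}

\section{Uniform Interpolation for Orthologic Formulas}

There are no axioms in this section or the next.

\begin{defin}[Uniform Lyndon Interpolant]
A \emph{uniform Lyndon interpolant} of $A$ for a vocabulary $V$ is a formula $I$ such that $\Lit(I)\subseteq\Lit(A)\cap V$, $A\le I$, and $I\le B$ for every $V$-formula $B$ with $A\le B$.
\end{defin}

A variable can be removed from a negation-free formula by setting it to $1$. Setting both $x$ and $\bar x$ to $1$ loses information in a formula such as $(x\land\bar x)\lor y$. We show that contradictory subformulas are the only source of such a loss.

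For a set $Z$ of subformulas of $A$ and a subformula $a$ of $A$, define $a^Z$ by the first case that applies:
\[
a^Z=\begin{cases}
0&\text{if }a\in Z,\\
a&\text{if $a$ is a literal in }V,\\
1&\text{if $a$ is a literal outside }V,\\
\bigwedge_i a_i^Z&\text{if }a=\bigwedge_i a_i,\\
\bigvee_i a_i^Z&\text{if }a=\bigvee_i a_i.
\end{cases}
\]
The formula $A^Z$ arises by replacing subformulas of $A$ with constants. So $|A^Z|\le|A|$, and the same holds for their sizes as trees. Also $\Lit(A^Z)\subseteq\Lit(A)\cap V$.

\begin{lemma}\label{lem:prune}
\begin{enumerate}
\item If $a\le0$ for all $a\in Z$, then $A\le A^Z$.
\item Let $\mathcal D$ be a derivation of $\bar A,B$, where $B$ is a $V$-formula. If $Z$ contains every subformula $a$ of $A$ such that $\bar a,\bar a$ occurs in $\mathcal D$, then $A^Z\le B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim holds because $\land$ and $\lor$ are monotone. For the second, consider a sequent $\bar a,t$ of $\mathcal D$, where $a$ is a subformula of $A$ and $t$ is a $V$-formula. We prove $a^Z\le t$ by induction on its derivation. This is clear if $a\in Z$, so let $a\notin Z$ and consider the last rule.
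\begin{itemize}
\item Hyp: then $a=t$ is a literal in $V$, and $a^Z=t$.
\item And or Or on $t$: by induction, $a^Z$ is below all conjuncts of $t$, or below one disjunct of $t$, respectively.
\item And on $\bar a$: then $a=\bigvee_i a_i$, and $a_i^Z\le t$ for all $i$ by induction.
\item Or on $\bar a$: then $a=\bigwedge_i a_i$, and $a^Z\le a_j^Z\le t$ for some $j$.
\item Contr: since $a\notin Z$, the premise is $t,t$. Hence $1\le t$. \qed
\end{itemize}
\end{proof}

\begin{thm}[Linear-Size Uniform Interpolants]\label{thm:uniform}
\begin{enumerate}
\item Every formula $A$ has, for every vocabulary, a uniform Lyndon interpolant of size at most $|A|$. It can be computed in time $O(|A|^2)$.
\item Let $A\le B$ and $s=\min(|A|,|B|)$. There is a formula $I$ with $A\le I\le B$, $\Lit(I)\subseteq\Lit(A)\cap\Lit(B)$ and $|I|\le s$. Such a formula can be computed in time $O(|A|+|B|+s^2)$, or in time $O(|A|+|B|+m)$ if a cut-free proof of size $m$ is given.
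\end{enumerate}
\end{thm}
\begin{proof}
For (1), let $Z$ consist of all subformulas $a$ of $A$ with $a\le0$, that is, with $\bar a,\bar a$ derivable. Lemma~\ref{lem:complete} computes $Z$ in time $O(|A|^2)$. This $Z$ meets both hypotheses of Lemma~\ref{lem:prune}, for every $B$ and $\mathcal D$. So $A^Z$ is a uniform Lyndon interpolant.

For (2), suppose $|A|\le|B|$ and apply (1) with $V=\Lit(B)$. If a proof is given, translate it by Remark~\ref{rem:translate}, and instead let $Z$ consist of the subformulas $a$ for which $\bar a,\bar a$ occurs in the derivation. With sequents stored as pairs of pointers to formulas, one pass finds $Z$, and Lemma~\ref{lem:prune} applies again. If $|B|<|A|$, interpolate $\bar B\le\bar A$, which is the same sequent, and take the dual.
\qed
\end{proof}

The size bounds are attained by $A=B=\bigwedge_{i=1}^n x_i$ for $n\ge2$. By duality, Theorem~\ref{thm:uniform} also gives the weakest $V$-formula below a given formula.

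\begin{ex}
Let $A=\bar x\land(y\lor x)$ and $V=\{y,\bar y\}$. No subformula of $A$ is contradictory, so the uniform interpolant is $1\land(y\lor1)$, which equals $1$. On the other hand, quantifying $x$ existentially in $A$ gives a formula with no quantifier-free equivalent \cite{source}. The two facts are compatible, because a uniform interpolant only has to preserve quantifier-free consequences.
\end{ex}

\section{No Subquadratic Interpolation under SETH}

An interpolation algorithm is promised that $A\le B$, so it could conceivably be faster than a validity check. We rule out a polynomial speedup by encoding a hard problem in $A$ and its complement in $B$.

\begin{thm}\label{thm:seth}
Assume SETH and let $\varepsilon>0$. No algorithm computes an interpolant for every valid $A\le B$ in time $O((|A|+|B|)^{2-\varepsilon})$, even if $A$ and $B$ share no variable.
\end{thm}
\begin{proof}
The Orthogonal Vectors problem asks, for $P_1,\dots,P_n,Q_1,\dots,Q_n\subseteq\{1,\dots,d\}$, whether some $P_i$ is disjoint from some $Q_j$. Solving it in time $n^{2-\varepsilon}d^{O(1)}$ refutes SETH \cite{williams}. We may assume that $\varepsilon<1$, that all the sets are nonempty, and that no $P_i$ contains $d$. Put $c_i=\bigwedge_{r\notin P_i}y_r$, $e_j=\bigwedge_{r\in Q_j}y_r$, and
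\begin{gather*}
A=\Big(\bigvee_i\bigwedge_{r\in P_i}x_r\Big)\land\Big(\bigvee_j\bigwedge_{r\in Q_j}\bar x_r\Big),\\
C=\bigwedge_i(z\lor c_i),\qquad D=z\lor e_1\lor\dots\lor e_n,\qquad B=\bar C\lor D.
\end{gather*}

If there is a disjoint pair, $A$ is classically satisfiable. If there is none, then $\bigwedge_{r\in P_i}x_r\le\bigvee_{r\in Q_j}x_r$ for all $i,j$, so the first conjunct of $A$ is below the negation of the second. Thus $A\le0$ exactly when there is no disjoint pair.

We claim that $1\le B$ exactly when there is a disjoint pair. If $P_i\cap Q_j=\emptyset$, then $c_i\le e_j$, so $C\le D$ and $1\le B$.

Conversely, take a derivation of $B,B$ in which this sequent occurs only at the root. Call the subformulas of $D$ positive and those of $\bar C$ negative. They contain no constants. So a sequent with two formulas of the same sign is classically invalid, and does not occur. In particular Contr is not used, and the root is obtained by Or. Above the root, replace $B$ by $D$ when the other formula is negative, and by $\bar C$ when it is positive. Every Or on $B$ becomes a repetition, and all other inferences remain correct. We obtain a derivation of $\bar C,D$ without Contr.

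Both $\bar C$ and $D$ are disjunctions, so this derivation ends with Or. Hence $C\le z$, or $C\le e_j$ for some $j$, or $z\lor c_i\le D$ for some $i$. The first two inequalities fail classically. In the third, set $z=0$, and set $y_r=1$ exactly for $r\notin P_i$. Then some $e_j$ is true, so $P_i\cap Q_j=\emptyset$. This proves the claim.

Therefore $A\le B$ always holds, and both formulas have size $O(nd)$. An interpolant has no variables, so it evaluates to $0$ or $1$ in time linear in its size. If there is a disjoint pair, its value is $1$, since $A\not\le0$. Otherwise its value is $0$, since $1\not\le B$.
\qed
\end{proof}

\section{Failure of Uniform Interpolation with Axioms}

With axioms, an interpolant can be either a formula or a set of new axioms.

\begin{defin}[Interpolants with Axioms]\label{def:four}
Let $V$ be a vocabulary, $E$ and $F$ finite sets of sequents, $A$ and $B$ formulas, and $\sigma$ a sequent.
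\begin{itemize}
\item[(a)] An \emph{implicational interpolant} for $(E,A,B)$ is a $V$-formula $I$ with $A\le_E I\le_E B$.
\item[(b)] A \emph{uniform implicational interpolant} for $(E,A)$ is a $V$-formula $I$ such that $A\le_E I$, and $I\le_E t$ for every $V$-formula $t$ with $A\le_E t$.
\item[(c)] A \emph{deductive interpolant} for $(E,F,\sigma)$ is a finite set $J$ of $V$-sequents with $E\vDash J$ and $J\cup F\vDash\sigma$.
\item[(d)] A \emph{uniform deductive interpolant} for $E$ is a finite set $J$ of $V$-sequents such that $E\vDash J$, and $J\vDash\tau$ for every $V$-sequent $\tau$ with $E\vDash\tau$.
\end{itemize}
\end{defin}

The refutation-based interpolants of \cite{source} are the case of (c) in which $E$, $F$ and $J$ are singletons, $\sigma$ is $0,0$, and $V$ consists of the literals over the shared variables. It is shown there that they need not exist. Notion (a) fails for $E=\{x\le z\}$, $A=x$, $B=z$ and $V=\emptyset$.

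For (b) and (d) we adapt the fixpoint method of Kowalski and Metcalfe \cite{km}. Given a lattice $L$, let $\Ort(L)$ be the disjoint union of $L$ and its order dual, with no comparabilities between the two, and with a new bottom and top. Exchanging the two copies, and the two bounds, makes $\Ort(L)$ an ortholattice with $L$ as a sublattice. If $L$ is a sublattice of $M$, then $\Ort(L)$ is a subortholattice of $\Ort(M)$.

\begin{prop}\label{prop:failure}
Let $f(x)=y_0\land(z\lor(y_1\land(z\lor x)))$ and $E=\{w\le x,\ x\le f(x)\}$, and let $V$ consist of the literals over $w,y_0,y_1,z$. Then $(E,x)$ has no uniform implicational interpolant, and $E$ has no uniform deductive interpolant.
\end{prop}
\begin{proof}
Put $f_0=y_0$ and $f_{k+1}=f(f_k)$. By induction, $f_{k+1}\le f_k$ and $x\le_E f_k$.

Suppose $w,y_0,y_1,z$ have values in a lattice $M$, with $w\le f_k$ for all $k$. Embed $M$ by principal filters in the lattice $M'$ of its nonempty filters, ordered by reverse inclusion. Let $x$ be the filter generated by the $f_k$. Then $w\le x$, and $f(x)$ is generated by the $f_{k+1}$, so $f(x)=x$. We thus obtain a model of $E$ in $\Ort(M')$. An element of $M$ is above $x$ only if it is above some $f_k$.

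Now let $L$ be the lattice of those sets $X\subseteq\mathbb N\cup\{\star\}$ for which $\{\star,n\}\subseteq X$ implies $n+1\in X$. Let $z=\{\star\}$, and let $y_0$ and $y_1$ be the sets of even and odd numbers. Then $f_k$ is the set of even numbers $\ge2k$, so the $f_k$ decrease strictly.

Suppose $I$ is a uniform implicational interpolant. Take the model above with $M=L$ and $w=\emptyset$. The value of $I$ lies in $\Ort(L)$ and is above $x$, hence above some $f_k$. This contradicts $I\le_E f_{k+1}$.

Suppose $J$ is a uniform deductive interpolant. It entails $w\le f_{k+1}$ for every $k$, so it fails in $\Ort(L)$ when $w=f_k$. Let $M$ be a nonprincipal ultrapower of $L$ over $\mathbb N$, and let $w$ be the class of $(f_k)_k$. Since $\Ort(M)$ is the corresponding ultrapower of $\Ort(L)$ and $J$ is finite, $J$ fails in $\Ort(M)$, hence in $\Ort(M')$. But $w\le f_k$ holds in $M$ for all $k$, so the assignment extends to a model of $E$. This contradicts $E\vDash J$.
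\qed
\end{proof}

\section{Interpolation for Orthologic with Axioms}

All four notions can fail. We now determine when they do.

\begin{thm}[Interpolant Existence and Construction]\label{thm:main}
For each notion (a)--(d) of Definition~\ref{def:four}, the existence of an interpolant is decidable in polynomial time, and is P-complete. If an input of size $n$ has an interpolant, then one of size $O(n^4)$, with shared subformulas, can be computed in polynomial time. In cases (c) and (d) it has at most as many sequents as $E$.
\end{thm}

By the last sentence, the theorem also applies to the single-sequent interpolants of \cite{source}. The proof has two parts. We first describe all $V$-consequences by one cyclic formula. We then bound the depth to which it has to be unfolded.

\subsection{Approximating the Consequences}

\begin{defin}[Formula Graph]
A \emph{formula graph} is a finite directed graph, possibly cyclic. Each node is either labelled by a literal and has no successors, or is labelled by $\land$ or $\lor$ and has a finite list of successors. The \emph{approximants} of a node $u$ are the following formulas. We put $u^0=1$. If $u$ is labelled by a literal, $u^{k+1}$ is that literal. Otherwise $u^{k+1}$ is $\bigwedge_v v^k$ or $\bigvee_v v^k$, according to the label, where $v$ ranges over the successors of $u$.
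\end{defin}

By induction, $u^{k+1}\le u^k$. An ordinary formula can be stored as an acyclic part of a graph with $N$ nodes, and it is then equal to its approximants of depth $k\ge N$.

Fix $E$, $V$ and, in cases (a) and (b), the formula $A$. Let $S$ consist of $0$ and all subformulas of $A$ and of the formulas in $E$. The graph $G$ has two nodes $h_a$ and $g_a$ for each $a\in S$.
\begin{itemize}
\item If $a$ is a literal in $V$, then $h_a$ is labelled by $a$. If $a$ is any other literal, $h_a$ is a $\land$-node without successors. If $a$ is a conjunction or disjunction of formulas $a_i$, then $h_a$ has the same connective and the successors $g_{a_i}$.
\item The node $g_a$ is a $\land$-node. Its successors are $h_a$ and all $g_b$ with $b\in S$ and $a\le_E b$.
\end{itemize}
This graph has $O(n)$ nodes and $O(n^2)$ edges, and Lemma~\ref{lem:complete} computes it in polynomial time. All its approximants are $V$-formulas. Put
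\[
A_k=g_A^k,\qquad E_k=\{(g_p^k,g_q^k)\mid(p,q)\in E\}.
\]
Induction on $k$ shows $a\le_E h_a^k$ and $a\le_E g_a^k$ for all $a\in S$. Hence
\begin{equation}\label{eq:sound}
A\le_E A_k,\qquad E\vDash E_k,\qquad A_{k+1}\le A_k,\qquad E_{k+1}\vDash E_k.
\end{equation}

\begin{lemma}[Approximation]\label{lem:approx}
Let $a\in S$, and let $s,t$ be $V$-formulas.
\begin{enumerate}
\item If $a\le_E t$, then $g_a^k\le_{E_k}t$ for all large $k$.
\item If $E\vDash s,t$, then $E_k\vDash s,t$ for all large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u\preceq t$ if $u^k\le_{E_k}t$ for all large $k$. This holds for a $\land$-node if it holds for one successor, and for a $\lor$-node if it holds for all successors. In particular, $g_a\preceq t$ follows from $h_a\preceq t$, and also from $g_b\preceq t$ when $a\le_E b$. Since $h_0$ is a $\lor$-node without successors, $g_0\preceq t$ always holds.

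We prove both claims together, by induction on a derivation from $E$ of $\bar a,t$ or of $s,t$, respectively. For (1), consider the last rule.
\begin{itemize}
\item Hyp: then $a=t$ is a literal in $V$, so $h_a\preceq t$.
\item And or Or on $t$: by induction, $g_a\preceq t_i$ for all conjuncts $t_i$ of $t$, or for one disjunct $t_i$ of $t$, respectively.
\item And on $\bar a$: then $a=\bigvee_i a_i$ and $g_{a_i}\preceq t$ for all $i$, so $h_a\preceq t$.
\item Or on $\bar a$: then $a=\bigwedge_i a_i$ and $g_{a_j}\preceq t$ for some $j$, so $h_a\preceq t$.
\item Contr with premise $\bar a,\bar a$: then $a\le_E0$, and $g_0\preceq t$.
\item Contr with premise $t,t$: by induction hypothesis (2), $1\le_{E_k}t$ for large $k$.
\item Ax with $(p,q)\in E$ and premises $\bar a,\bar p$ and $\bar q,t$: the first premise gives $a\le_E\bar p\le_E q$. The second gives $g_q\preceq t$ by induction.
\end{itemize}
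In each case $g_a\preceq t$.

For (2), if the last rule is not Ax, its premises are $V$-sequents, and we use the induction hypothesis and the soundness of the rule. Otherwise the premises are $s,\bar p$ and $\bar q,t$ with $(p,q)\in E$. Induction hypothesis (1) gives $g_p\preceq s$ and $g_q\preceq t$. As $(g_p^k,g_q^k)\in E_k$, we get $E_k\vDash s,t$ for large $k$.
\qed
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Notion & Condition $\Psi(k,l)$ & Candidate\\\hline
(a) implicational & $A_k\le_E B$ & $A_k$\\
(b) uniform implicational & $A_k\le_E A_l$ & $A_k$\\
(c) deductive & $E_k\cup F\vDash\sigma$ & $E_k$\\
(d) uniform deductive & $E_k\vDash E_l$ & $E_k$\\[1ex]
\end{tabular}
\caption{Conditions under which an approximant is an interpolant.}
\label{tab:criteria}
\end{table}

\begin{lemma}\label{lem:criteria}
In each row of Table~\ref{tab:criteria}, an interpolant exists if and only if there is a $k$ such that $\Psi(k,l)$ holds for all $l$. For any such $k$, the candidate is an interpolant.
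\end{lemma}
\begin{proof}
By Lemma~\ref{lem:approx} and \eqref{eq:sound}, every $V$-formula $I$ with $A\le_E I$ satisfies $A_k\le_E I$ for some $k$. Likewise, every finite set $J$ of $V$-sequents with $E\vDash J$ satisfies $E_k\vDash J$ for some $k$.

If $I$ or $J$ is an interpolant, such a $k$ satisfies the condition. In rows (b) and (d) this uses $I\le_E A_l$ and $J\vDash E_l$, which follow from \eqref{eq:sound} and uniformity.

Conversely, suppose $k$ satisfies the condition. The candidate is a consequence of the input by \eqref{eq:sound}, which settles (a) and (c). In rows (b) and (d), each $V$-consequence follows from some $A_l$ or $E_l$, and thus from the candidate.
\qed
\end{proof}

\subsection{Bounding the Depth}

We treat the four conditions together. Consider any formula graph with $N$ nodes and a set $T$ of pairs of nodes, and put $T^k=\{(p^k,q^k)\mid(p,q)\in T\}$.

A \emph{signed node} is $+u$ (positive) or $-u$ (negative), for a node $u$. The former has the label of $u$ and the latter has the dual label. Their successors are those of $u$, with the same sign attached. Put $(+u)^j=u^j$ and $(-u)^j=\overline{u^j}$. For $j\ge1$, the formula $\alpha^j$ consists of the label of $\alpha$ applied to the formulas $\beta^{j-1}$, where $\beta$ ranges over the successors of $\alpha$. At depth zero, $(+u)^0=1$ and $(-u)^0=0$.

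Given a pair $(\alpha_1,\alpha_2)$ of signed nodes, called the \emph{goal}, let $\Phi(k,l)$ be the statement
\[
T^k\vDash\alpha_1^{j_1},\alpha_2^{j_2},\qquad\text{where }
j_i=\begin{cases}l&\text{if $\alpha_i$ is positive,}\\k&\text{if $\alpha_i$ is negative.}\end{cases}
\]
It remains true when $k$ increases or $l$ decreases.

\begin{thm}[Stabilization]\label{thm:stable}
There is an absolute constant $c$ such that, for every formula graph with $N$ nodes, every $T$ and every goal, the following are equivalent for $K=cN^2$:
\begin{enumerate}
\item for some $k$, the statement $\Phi(k,l)$ holds for all $l$;
\item $\Phi(K,l)$ holds for all $l$;
\item $\Phi(K,K^2)$ holds.
\end{enumerate}
\end{thm}

\begin{proof}
We define a proof-search game that does not mention $k$ or $l$. We show that all three statements hold if one player wins, and that all three fail if the other does.

\medskip\noindent\textbf{The game.}
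A \emph{position} is an ordered pair $(\alpha_1,\alpha_2)$ of signed nodes, whose two places we call \emph{slots}. Play starts at the goal. In each round, Prover chooses one of the following moves.
\begin{itemize}
\item Hyp, if the two labels are dual literals. Prover wins.
\item And on slot $i$, if $\alpha_i$ has label $\land$. Refuter replaces $\alpha_i$ by a successor, and loses if there is none.
\item Or on slot $i$, if $\alpha_i$ has label $\lor$ and has a successor. Prover replaces $\alpha_i$ by a successor.
\item Contr on slot $i$. The next position is $(\alpha_i,\alpha_i)$.
\item Ax with a pair $(p,q)$ of $T$, in either order. Refuter chooses the next position from $(\alpha_1,-p)$ and $(-q,\alpha_2)$.
\end{itemize}

Each slot of the next position either has a \emph{parent} in the current position or is \emph{new}. After And or Or on slot $i$, the parent of each slot is the slot with the same number, and we say that slot $i$ \emph{advances}. After Contr on slot $i$, both slots have parent $i$. After Ax, the parent of the retained slot is the slot with the same number, and the other slot is new. Note that new slots are negative.

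A \emph{thread} is a sequence of slots in consecutive positions, each the parent of the next. Its sign is constant. It \emph{diverges} if it advances infinitely often. Prover wins an infinite play if
\begin{center}
some positive thread diverges and no negative thread diverges.
\end{center}

\noindent\textbf{Strategies with bounded memory.}
Describe each round by the signs of the slots, the parent relation, and the advancing slot if there is one. These descriptions form a fixed finite alphabet. A B\"uchi automaton can guess a thread of a given sign and check that it diverges. So the winning condition is a fixed $\omega$-regular language, independent of the graph.

We use two standard theorems \cite{gtw}. Every $\omega$-regular language is recognized by a deterministic parity automaton. In every parity game, one of the players has a positional winning strategy from the initial vertex. Fix such an automaton for the winning condition, with $m$ states, and run it along the play. A \emph{configuration} is a position together with a state of the automaton, so there are $C=4mN^2$ configurations. One player has a winning strategy that depends only on the configuration and, for Refuter, on the move just chosen by Prover. If a play following this strategy visits a configuration twice, the opponent can therefore repeat the segment between the two visits forever.

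Take $c=8m+1$, so that $K\ge2C+1$.

\medskip\noindent\textbf{Counters.}
Given $k$ and $l$, attach an integer counter to each slot of a play. Initially it is $l$ for a positive slot and $k$ for a negative slot. A new slot receives $k$. Any other slot inherits the counter of its parent, decreased by one if the slot advances. A position $(\alpha_1,\alpha_2)$ with counters $j_1,j_2\ge0$ \emph{denotes} the sequent $\alpha_1^{j_1},\alpha_2^{j_2}$. The initial position denotes the sequent in $\Phi(k,l)$.

\medskip\noindent\textbf{Case 1: Prover wins.}
In a play following her strategy, no negative thread advances more than $2C$ times. Otherwise, consider the positions just before its advances. Two of them have the same configuration and have the thread in the same slot. By repeating the segment between them, Refuter obtains a diverging negative thread and wins, a contradiction.

Let $k=K$, and let $l$ be arbitrary. The counters of negative slots then stay at least $K-2C\ge1$. Form the tree of all plays following the strategy, and cut each branch as soon as a positive slot has counter $0$. At such a cut, the denoted sequent contains $1$ and follows by And. At every other node both counters are at least $1$. There, Prover's move is an inference of Figure~\ref{fig:rules} with axioms $T^K$, and its premises are denoted by the children of the node.

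Every infinite play following the strategy has a diverging positive thread, whose counter reaches $0$. So the cut tree has no infinite branch. It is finitely branching, hence finite by K\"onig's lemma, and it is a derivation establishing $\Phi(K,l)$. Thus (2) holds, and with it (1) and (3).

\medskip\noindent\textbf{Case 2: Refuter wins.}
We show that $\Phi(k,l)$ fails whenever $l>2C(k+1)$. Suppose it holds, and take a derivation from $T^k$ by Lemma~\ref{lem:complete}. Let Prover follow this derivation upwards against Refuter's strategy, so that the current position always denotes the current sequent.

She can do so as long as no positive slot has counter $0$. Indeed, a negative slot with counter $0$ denotes the empty disjunction, which is never the principal formula of Hyp, And or Or. A principal formula of these rules therefore sits in a slot with counter at least $1$, and its top symbol is the label in that slot. So the inference is a legal move, and no counter drops below $0$. Inferences by Contr and Ax are always legal moves.

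The derivation is finite and Refuter does not lose, so some positive slot eventually has counter $0$. The thread leading to it starts in the initial position and has advanced $l$ times. Just before each of these advances, record the configuration, the slot of the thread, and the counter of the other slot if that slot is negative. There are at most $2C(k+1)<l$ possible records, so two of them coincide. Let Prover repeat the segment between these two moments forever.

The resulting play follows Refuter's strategy and has a diverging positive thread. The counters of negative slots agree at the two ends of the segment, and their updates do not depend on the counters of positive slots. They therefore repeat periodically and never drop below $0$. Hence no negative thread diverges. Prover wins this play, a contradiction.

Thus (1) fails. Since $K^2>(K-1)(K+1)\ge2C(K+1)$, statements (3) and (2) fail as well.
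\qed
\end{proof}

\subsection{The Algorithm}

The game is needed only for the analysis. The algorithm, shown in Figure~\ref{fig:algo}, unfolds $G$ and calls the decision procedure of Lemma~\ref{lem:complete}.

\begin{figure}[ht]
\begin{framed}
\begin{enumerate}
\item Build the graph $G$ and add all formulas of the input to it as acyclic parts. Let $N$ be the total number of nodes, and let $K=cN^2$.
\item Compute the approximants of all nodes up to depth $K^2$, sharing subformulas.
\item Test the condition $\Psi(K,K^2)$ of Table~\ref{tab:criteria}.
\item If it holds, return $A_K$ in cases (a), (b) and $E_K$ in cases (c), (d). Otherwise report that no interpolant exists.
\end{enumerate}
\end{framed}
\caption{Interpolation with axioms. The constant $c$ is that of Theorem~\ref{thm:stable}.}
\label{fig:algo}
\end{figure}

\begin{proof}[of Theorem~\ref{thm:main}]
Identify each input formula with its node in the acyclic part of the graph, and let $T_E=\{(g_p,g_q)\mid(p,q)\in E\}$. Apply Theorem~\ref{thm:stable} with the following data:
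\begin{itemize}
\item[(a)] $T=E$ and the goal $(-g_A,+B)$;
\item[(b)] $T=E$ and the goal $(-g_A,+g_A)$;
\item[(c)] $T=T_E\cup F$ and the goal $(+\phi,+\psi)$, where $\sigma$ is $\phi,\psi$;
\item[(d)] $T=T_E$ and each of the goals $(+g_p,+g_q)$ for $(p,q)\in E$.
\end{itemize}
For $k,l\ge N$, the condition $\Psi(k,l)$ says exactly that $\Phi(k,l)$ holds for all the listed goals. Both conditions are preserved by increasing $k$ and decreasing $l$, and $K\ge N$. So if some $k$ satisfies $\Psi(k,l)$ for all $l$, then $\Psi(K,K^2)$ holds; and if $\Psi(K,K^2)$ holds, then $\Psi(K,l)$ holds for all $l$. By Lemma~\ref{lem:criteria}, the algorithm is correct.

We have $N=O(n)$ and $K=O(n^2)$, and each level of approximants has size $O(n^2)$. The entailments tested therefore have size $O(n^6)$, and they are decided in polynomial time by Lemma~\ref{lem:complete}. The output has size $O(n^4)$, and $E_K$ has at most as many sequents as $E$.

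For P-hardness we reduce from unsatisfiability of Horn clauses, which is P-complete under logarithmic-space reductions \cite{jones}. For each notion, fix an instance without an interpolant, as provided by the previous section. Given a set of Horn clauses over fresh variables whose literals are not in $V$, add them to $E$ as axioms $\bigwedge_i v_i\le v$ or $\bigwedge_i v_i\le0$.

If the clauses are unsatisfiable, unit propagation shows that they entail $1\le0$ in ortholattices. Then the formula $0$, or the set $\{(0,0)\}$, is an interpolant. If they are satisfiable, every model of the original $E$ extends to a model of the clauses, with the fresh variables taking values $0$ and $1$. The consequences in the original variables are then unchanged, and there is still no interpolant.
\qed
\end{proof}

\begin{corollary}[Finite Presentability]\label{cor:fp}
Given a finite presentation of an ortholattice and terms $s_1,\dots,s_r$ with $r\ge1$, one can decide in polynomial time whether the subortholattice generated by these terms is finitely presented. If it is, a presentation with shared subterms can be computed in polynomial time. The same holds for lattices and their sublattices.
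\end{corollary}
\begin{proof}
Let $E$ consist of the given relations and the equations $y_i=s_i$ for fresh variables $Y=\{y_1,\dots,y_r\}$, each written as two inequalities. Let $V$ consist of the literals over $Y$. The subalgebra is presented on $Y$ by the consequences of $E$ in the variables $Y$. Finite presentability does not depend on the finite generating set \cite[Lemma~2.2]{km}. So the subalgebra is finitely presented exactly when finitely many of these consequences entail the rest. For ortholattices, this is case (d) of Theorem~\ref{thm:main}.

For lattices, the formulas involved are \emph{lattice terms}: they have no constants and no negative literals. Entailment between inequalities of lattice terms is the same in lattices as in ortholattices, because $L$ embeds in $\Ort(L)$. Let $\Sigma$ be the set of such inequalities over $Y$ that follow from $E$.

Assign the same atom $e$ of the four-element Boolean algebra to all variables. Lattice terms evaluate to $e$ and their duals to $\neg e$, so $E$ holds. Hence, if $a,b\in S$, $a\ne0$ and $a\le_E b$, then $a$ and $b$ are both lattice terms or both duals of lattice terms. For a lattice term $a\in S$, the formula $g_a^k$ is thus built from $Y$ and $1$ by nonempty conjunctions and disjunctions. It simplifies to $1$ or to a lattice term. If $a$ is the dual of a lattice term, $g_a^k$ likewise simplifies to $1$ or to such a dual. After deleting the sequents that contain $1$, each $E_k$ becomes a finite subset of $\Sigma$.

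If $E$ has a uniform deductive interpolant, then $E_K$ yields a finite subset of $\Sigma$ that entails $\Sigma$. Conversely, such a subset entails every $E_k$, and is a uniform deductive interpolant by Lemma~\ref{lem:approx}. So case (d) applies again.
\qed
\end{proof}

\section{Further Related Work}

The closest work is \cite{source}, whose interpolation theorem we strengthen, together with \cite{axioms}, whose decision procedure we use. Uniform interpolation was proved for intuitionistic logic by Pitts \cite{pitts} and for several substructural logics in \cite{ado}. De Domenico, Greco, Palmigiano and Tzimoulis \cite{dgpt} recently obtained constructive Lyndon interpolation for a large family of non-distributive logics; their interpolants are extracted from a given derivation.

Replacing contradictory subterms by constants goes back to Bruns's analysis of free ortholattices \cite{bruns}, and is used for normalization in \cite{normal}. The map $a\mapsto a^Z$ is close to the upper covers in free products of lattices \cite{glp}. The approximants $g_a^k$ play the role of the maps $\beta_k$ in the theory of bounded lattice homomorphisms of McKenzie and J\'onsson \cite{fjn}. DeMeo, Mayr and Ru\v{s}kuc \cite{dmr}, generalizing a result of Freese and Nation, decide boundedness of finitely presented lattices in exponential time. Kowalski and Metcalfe \cite{km} relate uniform deductive interpolation to finite presentability of subalgebras, and give a proof of the known fact that the latter can fail for lattices. We are not aware of an earlier decision procedure for the problems of Corollary~\ref{cor:fp}.

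Interpolant existence has been studied extensively in description logic \cite{fkw}. Existence of uniform interpolants of ontologies is ExpTime-complete for $\mathcal{EL}$ \cite{lsw}, although entailment in $\mathcal{EL}$ is tractable, and it is 2ExpTime-complete for $\mathcal{ALC}$ \cite{lw}. Describing consequences by approximants or tree grammars is a familiar idea in that area \cite{lsw,nr}. Our threads follow the trace conditions of games for the $\mu$-calculus \cite{nw}. Deriving a numerical bound from a finite-memory strategy is a technique from the theory of cost automata \cite{cl}.

\section{Conclusion}

Without axioms, orthologic has uniform Lyndon interpolants that are no larger than their input, and the quadratic exponent of the running time is optimal under SETH. With finitely many axioms, interpolants may not exist, but for each of the four notions considered it suffices to test one candidate of polynomial size. A verification procedure based on orthologic can therefore obtain an interpolant in polynomial time whenever there is one. We have not optimized the constant $c$ or the degree of the polynomial, and we do not know whether the size bound $O(n^4)$ is tight.

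\end{document}
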